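# Characterization and Nonapproximability Results for Constrained Stackelberg Problems in Finite Discounted Games

Claude

*Autonomous unpublished manuscript*

We study the pessimistic Stackelberg problem with one upper level constraint, which must hold for every optimal reaction of the follower. The setting is a two-player discounted stochastic game with finitely many states and actions and rational data. Strategies are randomized and depend on the past states; actions are not observed. For each rational discount factor we determine which real numbers are Stackelberg values. Under the qualification condition $(L_2)$ of Aboussoror and Loridan, they are exactly the upper semicomputable numbers, and in one such game the $\varepsilon$-regularization converges more slowly than any computable rate. Without $(L_2)$, they are exactly the numbers whose upper cut is $\Sigma^1_1$, so some values are not finitely iterated limits of computable quantities. Without the constraint the value is computable, but the existence of a solution is $\Sigma^1_1$-complete. The convergence of the regularization is $\Pi^1_1$-complete.

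## 1. INTRODUCTION

Let $X$ and $Y$ be the strategy spaces of a leader and a follower, $f_1$ and $f_2$ their costs, and $g_1$ the constraint function of the leader. The constrained Stackelberg problem is

$$(S):\qquad v_1=\inf_{x\in K}\ \sup_{y\in M_2(x)}f_1(x,y),$$

where $M_2(x)$ is the set of minimizers of $f_2(x,\cdot)$ on $Y$ and

$$K=\Big\{x\in X:\ \sup_{y\in M_2(x)}g_1(x,y)\le 0\Big\}.$$

Even with compact spaces and continuous data, the infimum need not be attained. Aboussoror and Loridan [1], following Loridan and Morgan [15], replace $M_2(x)$ by sets of $\varepsilon$-solutions. They obtain solvable problems whose values tend to $v_1$ under a qualification condition $(L_2)$. Three questions remain. How fast is the convergence? Can some other approximation dispense with $(L_2)$? Is there a criterion for $(S)$ itself to have a solution?

For static problems with semialgebraic data, quantifier elimination [20] computes the value and decides existence. For general smooth data pathologies are known [6], but such data contain an infinite amount of information. We consider a basic dynamic case covered by [1], in which the data are finitely many rational numbers. It is a finite discounted stochastic game with closed-loop state information [4]: both players see all past states, but not each other's actions. For every rational discount factor we prove the following.

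1. Without the constraint, $v_1$ is computable and the regularization converges at a computable rate (Corollary 2.3.1).
2. With the constraint and $(L_2)$, the finite values are exactly the limits of computable decreasing sequences of rationals (Theorem 4.1). In one such game the regularization converges more slowly than any computable rate (Corollary 4.1).
3. With the constraint and without $(L_2)$, the finite values are exactly the reals whose upper cut is $\Sigma^1_1$ (Theorem 4.1). In one such game no computable approximation scheme converges to $v_1$, even with any finite number of nested limits (Corollary 4.2).
4. The existence of a solution is $\Sigma^1_1$-complete for unconstrained games. Feasibility is $\Sigma^1_1$-complete, and both $(L_2)$ and the convergence of the regularization are $\Pi^1_1$-complete (Theorem 4.2).

The last item means, in particular, that none of these properties is equivalent to a decidable test preceded by finitely many quantifiers over the integers.

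Optimal commitment in stochastic games is known to be NP-hard [14]. For discounted deterministic games on graphs without a constraint, Filiot, Gentilini, and Raskin [11] solve the gap problem for the pessimistic value and relate the exact problem to the open target discounted-sum problem. Bollini et al. [5] approximate optimal contracts with hidden actions over a finite horizon. Exact decision problems are known to be undecidable for hidden states [16], for pure strategies with several objectives [9], for Nash equilibria with many players [21], and for non-rectangular robust Markov decision processes [10]. High undecidability is known for objectives written in a branching-time logic [7]. Our results concern the value itself, for two players, an observed state, and three expected discounted sums. We know of no earlier description of the possible values. The form of Theorem 4.1 is modeled on the description of the entropies of multidimensional shifts by Hochman and Meyerovitch [13].

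Several tools are borrowed: the follower's continuation cost as a state variable [2, 19], the storage of a machine configuration in continuation payoffs [21], the coding of stacks by points of a Cantor set [18], and the link between unbounded choice and $\Sigma^1_1$ [3, 12]. What is specific to $(S)$ is that a constraint imposed on *all* optimal reactions yields *strict* inequalities between continuation costs. Strict inequalities cannot copy a number exactly, so the simulation must correct its own errors. On the other hand, they remove the point $0$ from a set $\{\kappa^n:n\ge0\}\cup\{0\}$, and this forces the leader to name an arbitrarily large but finite integer.

Section 2 defines the games and proves the upper bounds. Section 3 associates a game with every nondeterministic stack machine. Section 4 derives the characterizations.

## 2. THE CLOSED-LOOP PROBLEM $(S)$

### 2.1. Notations and Definitions

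**DEFINITION 2.1.1.** A *game* consists of a finite set of states with an initial state $q_0$, finite nonempty action sets for both players at each state, rational transition probabilities $p(q'|q,a,b)$, rational stage costs $c_1,c_2,d$ depending on $(q,a,b)$, and a rational discount factor $\beta\in(0,1)$.

A *history* of length $T$ is a sequence of states $h=(q_0,\dots,q_T)$. A *strategy* assigns to each history a probability distribution on the player's actions at its last state. The players randomize independently. The strategy spaces $X$ and $Y$ carry the product topology, and

$$f_i(x,y)=\mathbb E_{x,y}\sum_{k\ge0}\beta^kc_i(q_k,a_k,b_k),\qquad g_1(x,y)=\mathbb E_{x,y}\sum_{k\ge0}\beta^kd(q_k,a_k,b_k).$$

The game is *unconstrained* if $d\equiv-1$. The spaces are compact, metrizable, and connected, and the three functions are continuous. Thus assumptions $(F_1)$–$(F_4)$, $(L_1)$, and (D) of [1] hold, with no lower level constraint.

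We use the notations of [1]:

$$v_2(x)=\min_{y\in Y} f_2(x,y),\qquad w_1(x)=\max_{y\in M_2(x)}f_1(x,y),\qquad u(x)=\max_{y\in M_2(x)}g_1(x,y),$$

$$M_2(x,\varepsilon)=\{y:f_2(x,y)\le v_2(x)+\varepsilon\},\qquad \tilde M_2(x,\varepsilon)=\{y:f_2(x,y)<v_2(x)+\varepsilon\}.$$

A *solution* of $(S)$ is an $x\in K$ with $w_1(x)=v_1$. For $\varepsilon>0$, replace $M_2(x)$ in both the objective and the constraint by $M_2(x,\varepsilon)$, or by $\tilde M_2(x,\varepsilon)$. The resulting values are $v_1(\varepsilon)$ and $\tilde v_1(\varepsilon)$, with $\inf\emptyset=+\infty$. They are nondecreasing in $\varepsilon$, and

$$v_1\le\tilde v_1(\varepsilon)\le v_1(\varepsilon)\le\tilde v_1(2\varepsilon).\tag{1}$$

The qualification condition of [1] is:

$(L_2)$ Every $x$ with $u(x)=0$ is a limit of points at which $u<0$.

We recall some notions from recursion theory [17]. A relation is *arithmetical* if it is obtained from a decidable relation by finitely many quantifiers over the integers. A set of integers, or of rationals, is $\Sigma^1_1$ if it has the form $\{m:\exists\zeta\in\mathbb N^{\mathbb N}\ P(m,\zeta)\}$ with $P$ arithmetical. It is $\Pi^1_1$ if its complement is $\Sigma^1_1$, and *hyperarithmetical* if it is both. Completeness refers to computable many-one reductions. We use the following facts [17, Chap. 16].

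(R1) For every $\Sigma^1_1$ set $U$ there is a uniformly decidable family of trees $\mathcal T_m$ of finite sequences of natural numbers such that $m\in U$ if and only if $\mathcal T_m$ has an infinite branch.

(R2) The class $\Sigma^1_1$ is closed under quantifiers over the integers. It has complete sets, and these are not hyperarithmetical. Arithmetical sets, and sets computable from a hyperarithmetical set, are hyperarithmetical.

**DEFINITION 2.1.2.** The *cut* of a real number $\xi$ is $\{r\in\mathbb Q:\xi<r\}$. The number $\xi$ is *upper semicomputable* if its cut is recursively enumerable, *lower semicomputable* if $-\xi$ is upper semicomputable, and *computable* if it is both.

### 2.2. Properties of the Lower Level Problems

Fix $x\in X$. The follower faces a discounted decision process on the tree of histories. His optimal continuation cost $J$ is the unique bounded solution of

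$$J(h)=\min_b\sum_a x(h)(a)\Big[c_2(q,a,b)+\beta\sum_{q'}p(q'|q,a,b)J(hq')\Big],\tag{2}$$

where $q$ is the last state of $h$. The minimizers in (2) are called *optimal at $h$*. Given also $y$, the *weight* $\omega(h)$ of a history of length $T$ is $\beta^T$ times its probability.

By standard dynamic programming, $y\in M_2(x)$ if and only if $y$ uses only optimal actions at histories of positive weight. A *reaction* is a pure strategy that uses an optimal action at every history. Each of the maxima defining $w_1(x)$ and $u(x)$ is attained by a reaction.

**PROPOSITION 2.2.1.** *As the leader's continuation strategy varies, the cost $J(h)$ at a history ending in $q$ ranges over an interval $I(q)$. This interval is defined by a first-order formula of the ordered field $\mathbb R$, which can be computed from the game.*

*Proof.* For $V$ defined on the states and a mixed action $\alpha$ at $q$, put

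$$H_q(\alpha,V)=\min_b\sum_a\alpha(a)\Big[c_2(q,a,b)+\beta\sum_{q'}p(q'|q,a,b)V(q')\Big].$$

The systems $\underline V(q)=\min_\alpha H_q(\alpha,\underline V)$ and $\overline V(q)=\max_\alpha H_q(\alpha,\overline V)$ are fixed point equations of monotone contractions. Their unique solutions are first-order definable. By (2), $\underline V(q)\le J(h)\le\overline V(q)$, and stationary strategies attain both bounds. Since $J(h)$ is continuous on a connected strategy space, every intermediate value is attained. ∎

### 2.3. Properties of the Upper Level Problem

Let $C\ge1$ be a rational bound for the absolute values of all stage costs, and put $\eta_T=C\beta^T/(1-\beta)$. Define

$$\Psi(x,\varepsilon,\lambda,r)=\min_{y\in Y}\max\Big\{f_2(x,y)-v_2(x)-\varepsilon,\ \min\{\lambda-g_1(x,y),\,r-f_1(x,y)\}\Big\}.$$

This function is continuous, and

$$\Psi>0\iff g_1(x,\cdot)<\lambda\ \text{ and }\ f_1(x,\cdot)<r\ \text{ on }M_2(x,\varepsilon),\tag{3}$$

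$$\Psi\ge0\iff g_1(x,\cdot)\le\lambda\ \text{ and }\ f_1(x,\cdot)\le r\ \text{ on }\tilde M_2(x,\varepsilon).\tag{4}$$

Keeping only the first $T$ stages changes each cost by at most $\eta_T$ and leaves a polynomial in finitely many probabilities. So, for rational $\varepsilon,\lambda,r$, a grid search computes $\Psi$ to any precision from approximations of $x$. It also computes $\max_x\Psi$ to any precision.

**PROPOSITION 2.3.1.** *Uniformly in the game:*

(i) *For rational $\lambda$ and $r$, the conditions $u(x)<\lambda$ and $w_1(x)<r$ are open and arithmetical in $x$.*

(ii) *The set $\{r\in\mathbb Q:v_1<r\}$ is $\Sigma^1_1$.*

(iii) *Uniformly in rational $\varepsilon>0$, $\tilde v_1(\varepsilon)$ is the supremum of a recursively enumerable set of rationals.*

*Proof.* For (i), use (3) with $\varepsilon=0$ and the unused threshold large. For (ii), $v_1<r$ means that there exists $x$ with $w_1(x)<r$ and $u(x)<1/m$ for all $m\ge1$. For (iii), (4) gives

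$$\tilde v_1(\varepsilon)=\sup\{r\in\mathbb Q:\ \max_x\Psi(x,\varepsilon,0,r)<0\}.\qquad∎$$

Now put

$$v^-=\sup_{\lambda>0}\ \inf\{w_1(x):u(x)\le\lambda\},\qquad v^+=\inf\{w_1(x):u(x)<0\}.$$

If $\Psi(x,0,0,r)>0$, then $\Psi(x,\varepsilon,0,r)>0$ for small $\varepsilon$. Hence

$$v^-\le v_1\le\lim_{\varepsilon\to0^+}v_1(\varepsilon)\le v^+.\tag{5}$$

**PROPOSITION 2.3.2.** *The sets $\{r\in\mathbb Q:v^+<r\}$ and $\{r\in\mathbb Q:r<v^-\}$ are recursively enumerable, uniformly in the game.*

*Proof.* A *$T$-skeleton* consists of a mixed action of the leader at each history of length less than $T$, and a number in $I(q)$ at each history of length $T$ ending in $q$. From a skeleton, (2) determines the optimal actions at the histories of length less than $T$. Let $w^T$ and $u^T$ be the largest expected discounted sums of $c_1$ and of $d$ over the first $T$ stages, when the follower uses only those actions.

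Every $x$ determines a skeleton through its continuation costs. By Proposition 2.2.1 every skeleton arises in this way, because continuations after distinct histories of length $T$ can be chosen independently. Moreover,

$$|w_1(x)-w^T|\le\eta_T,\qquad |u(x)-u^T|\le\eta_T.$$

Let $P(T,\lambda,r)$ be the statement that some $T$-skeleton satisfies $u^T<\lambda$ and $w^T<r$. It is a first-order statement about $\mathbb R$, so it is decidable [20]. The two estimates give

$$v^+<r\iff P(T,-\eta_T,\,r-\eta_T)\text{ holds for some }T,$$

$$r<v^-\iff P(T,2\eta_T,\,r+2\eta_T)\text{ fails for some }T.\qquad∎$$

**COROLLARY 2.3.1.** *Suppose that $K\neq\emptyset$.*

(i) *Under $(L_2)$, $v_1$ is upper semicomputable and $v_1(\varepsilon)\to v_1$.*

(ii) *Suppose that $v^-=v^+$, as is the case in an unconstrained game. Then $v_1$ is computable from the game. From the game and a rational $\delta>0$ one can also compute a rational $\varepsilon>0$ with $v_1(\varepsilon)\le v_1+\delta$.*

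*Proof.* (i) Let $x\in K$ and let $r>w_1(x)$ be rational. By $(L_2)$, the open set $\{w_1<r\}$ contains a point at which $u<0$. So $v_1=v^+$, and we apply Proposition 2.3.2 and (5).

(ii) The first assertion follows from Proposition 2.3.2. For the second, compute a rational $r\in(v_1,v_1+\delta)$. Then search through a computable dense sequence in $X$ and the positive rationals for a pair with $\Psi(x,\varepsilon,0,r)>0$. Such a pair exists because $v^+<r$, and it gives $v_1(\varepsilon)<r$. ∎

*Remark 2.3.1.* The convergence in (i) is a special case of [1, Proposition 2.3.2].

## 3. THE PROBLEM ASSOCIATED WITH A MACHINE

### 3.1. Notations and Definitions

Fix a rational $\beta\in(0,1)$ and an integer $N\ge\max\{10^4,2/\beta\}$, and put $\kappa=1/N$. We write $\|\cdot\|$ for the maximum norm.

A *word* is a finite or infinite sequence of the letters $0$ and $2$. The *digits* of an infinite word are its letters. The digits of a finite word are its letters followed by $1,0,0,\dots$. The *code* of a word $w$ with digits $a_0,a_1,\dots$ is $\langle w\rangle=\sum_pa_p\kappa^p$. Thus the empty word has code $1$, and

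$$\langle aw\rangle=a+\kappa\langle w\rangle,\qquad \langle0^n\rangle=\kappa^n.$$

The codes form a compact set $W\subset[0,3]$, and each code is within $3\kappa$ of its first digit. The words using only the letter $0$ give the subset $W_0=\{\kappa^n:n\ge0\}\cup\{0\}$. Put

$$\mathcal W=W_0\times W^3,\qquad E(s)=\sum_{j=0}^3 10^{-j-1}s_j\quad(s\in\mathbb R^4).$$

Note that $|E(s)|\le\|s\|$.

**DEFINITION 3.1.1.** A *configuration* consists of an integer $n\ge0$, called its *gauge*, and three words $w_1,w_2,w_3$ of length at most $n$, called its *stacks*. We identify it with the point $\sigma=(\kappa^n,\langle w_1\rangle,\langle w_2\rangle,\langle w_3\rangle)$ of $\mathcal W$.

**LEMMA 3.1.1.** (i) *For $s,s'\in\mathcal W$ we have $\|s-s'\|\le4N|E(s)-E(s')|$.*

(ii) *If $\sigma$ is a configuration with gauge $n$ and $s\in\mathcal W\setminus\{\sigma\}$, then $\|s-\sigma\|\ge\kappa^n/2$.*

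*Proof.* If the digits of two words first differ at position $p$, the distance between their codes lies between $\kappa^p/2$ and $3\kappa^p$. A word of length at most $n$ is determined by its digits at positions $0,\dots,n$. This gives (ii).

For (i), order the pairs $(p,j)$ lexicographically. Each number $10^{-j-1}\kappa^p$ is at least ten times the next. Let $(p,j)$ be the first pair at which the digits of $s$ and $s'$ differ. Then $\|s-s'\|\le3\kappa^p$, while

$$|E(s)-E(s')|\ge\big(1-\tfrac29\big)10^{-j-1}\kappa^p\ge\tfrac79\kappa^{p+1}.\qquad∎$$

**DEFINITION 3.1.2.** A *machine* has finitely many control states, including distinct states $q_0$ and $q_*$, and finitely many instructions. An instruction $\tau$ has a source state, a target state, and an output $o(\tau)\in\{0,\dots,N^4-1\}$. For each stack it may test that the first digit has a prescribed value in $\{0,1,2\}$; the value $1$ means that the stack is empty. It then applies to each stack one of three operations:

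- *push* a prescribed finite word, possibly empty;
- *pop* the first letter, which is allowed only if the test prescribes that letter;
- *load*, which replaces the stack by $0^{n'}$, where $n'$ is the new gauge.

Let $\ell\ge1$ bound the lengths of the pushed words. An instruction can be executed when its tests hold. The gauge $n$ is then replaced by an arbitrary integer $n'\ge n+\ell$, so the result is again a configuration.

We require that $q_*$ be the source of no instruction, that every other control state be the source of at least one, and that the instructions with source $q_0$ test that all stacks are empty.

A *run* is a sequence of successive executions of instructions $\tau_0,\tau_1,\dots$, starting at $q_0$ with empty stacks and any gauge. It is *accepting* if it ends at $q_*$, and *complete* if it is accepting or infinite. Its *output* is $\sum_io(\tau_i)\kappa^{4(i+1)}\in[0,1]$.

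Executing $\tau$ with new gauge $n'$ turns $\sigma$ into $\Phi_\tau(\sigma,\kappa^{n'})$, where $\Phi_\tau(s,t)$ is the following rational affine map. Its coordinate $0$ is $t$. Its coordinate $j\ge1$ is $\sum_{p<|b|}b_p\kappa^p+\kappa^{|b|}s_j$ for a push of $b$, $N(s_j-a)$ for a pop of $a$, and $t$ for a load. Hence

$$\|\Phi_\tau(s,t)-\Phi_\tau(s',t')\|\le\max\{N\|s-s'\|,\ |t-t'|\}.\tag{6}$$

**DEFINITION 3.1.3.** Given a machine $\mathcal M$, we define a game $\Gamma(\mathcal M)$. We describe transitions by their *weights* $\beta p(q'|q,a,b)$. These always sum to at most $2\kappa\le\beta$, and the remaining probability goes to an absorbing state without costs. The cost $d$ is a nonnegative *penalty* minus a nonnegative *bonus*. Costs and weights that are not mentioned are zero.

(G1) *Word states $S_0,\dots,S_4$.* Each player names a digit, from $\{0,1\}$ at $S_0$ and $S_4$, and from $\{0,1,2\}$ at the other three. If they disagree, $c_2=4$ and the penalty is $7$. If both name $a$, then $c_2=a$, except that $c_2=-a$ at $S_4$. If moreover $a\ne1$, the same state recurs with weight $\kappa$.

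(G2) *Control states $q\ne q_*$.* Each player names an instruction with source $q$. If they disagree, $c_2=4$, $c_1=1$, and the penalty is $7$. If both name $\tau$, then $c_1=\kappa^4o(\tau)$ and the game moves to a test state, also denoted by $\tau$, with weight $\kappa$.

(G3) *Test states $\tau$.* Only the follower has a choice. The six successors are $S_0,\dots,S_4$ and the target of $\tau$. Denote his continuation costs there by $s_0,\dots,s_3$, $-t$, and $z$, and put

$$\gamma=z-\kappa^2E(\Phi_\tau(s,t)),\qquad Q=\kappa E(s)+\kappa^3\gamma.$$

We specify an action by an affine function of the six continuation costs. Its constant term is $c_2$ and its coefficients are the weights.

The action *proceed* is given by $Q$. The coefficient of $z$ is $\kappa^3$. That of $s_j$ lies between $10^{-j-1}\kappa(1-\kappa^3)$ and $10^{-j-1}\kappa$, and that of $-t$ lies between $\kappa^5/10$ and $\kappa^5$. So all six coefficients are at least $\kappa^6$, and their sum is less than $\kappa$. The constant term has absolute value less than $1$.

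Now consider the inequalities

$$|\gamma|<\kappa^4t,\qquad t<2\kappa^\ell s_0,\qquad |s_j-a|<\tfrac12\ \text{ whenever $\tau$ tests stack $j$ for the digit }a.\tag{7}$$

Write them as finitely many conditions $\psi>0$ with $\psi$ rational affine. For each $\psi$ there is an action, called an *objection*, given by $Q+\theta\psi$ and carrying penalty $1$. The rational $\theta>0$ is so small that the coefficients remain positive with sum less than $\kappa$, and $|c_2|\le1$. Thus **(7) holds if and only if no objection is optimal.**

(G4) *Final states.* From $q_*$ the game moves to each of two states $L$ and $B$ with weight $\kappa$. At $L$ the leader chooses between $c_2=0$ and $c_2=1$. At $B$ the leader chooses $a\in\{0,1\}$. The follower either proceeds, with $c_2=0$ and bonus $\kappa^7a$, or objects, with $c_2=1-a$ and penalty $1$.

In this game $|c_2|\le4$, so $|J|\le5$. At $B$ we always have $J=0$, and the objection is optimal exactly when the leader plays $a=1$ with probability one. A history ending in $B$ is called *improvable* if that probability is less than one.

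### 3.2. Properties of the Lower Level Problems

Fix $x\in X$ and a reaction $y$. Let $D(h)$ be the expected discounted penalty from $h$ onward.

**LEMMA 3.2.1.** *If $h$ ends in a word state, then $\operatorname{dist}(J(h),Z)\le D(h)$, where $Z=W_0$ for $S_0$, $Z=W$ for $S_1,S_2,S_3$, and $Z=-W_0$ for $S_4$.*

*Proof.* Let $a$ be the follower's digit at $h$, and let $\alpha$ be the probability that the leader names it. Write $\pm a$ for the cost of agreement.

If $a=1$, then $J(h)=4(1-\alpha)\pm\alpha$. This is within $7(1-\alpha)=D(h)$ of $\pm1\in Z$.

Otherwise let $h^+$ be $h$ followed by the same state. Then

$$J(h)=4(1-\alpha)+\alpha(\pm a+\kappa J(h^+)),\qquad D(h)=7(1-\alpha)+\alpha\kappa D(h^+).$$

Let $\zeta^+\in Z$ be nearest to $J(h^+)$. The point $\zeta=\pm a+\kappa\zeta^+$ lies in $Z$, and

$$J(h)-\zeta=(1-\alpha)(4-\zeta)+\alpha\kappa(J(h^+)-\zeta^+).$$

Since $|4-\zeta|\le7$, the bounded function $G=\operatorname{dist}(J,Z)-D$ satisfies $G(h)\le\alpha\kappa G(h^+)$. Iterating gives $G\le0$. ∎

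The *main line* of $(x,y)$ is defined as follows. Put $h_0=(q_0)$. If $h_i$ ends in a control state other than $q_*$, let $\tau_i$ be the instruction named by $y$, and let $\alpha_i$ be the probability that $x$ names it. Put $h_i'=h_i\tau_i$, and let $h_{i+1}$ be $h_i'$ followed by the target of $\tau_i$. Every history of positive weight that ends in a control state or a test state belongs to the main line.

Let $s^i,t_i,\gamma_i$ be the quantities of (G3) at $h_i'$, and put

$$\rho_i=\max\{7(1-\alpha_i),\ D(h_i'S_0),\dots,D(h_i'S_4)\}.$$

We call step $i$ *regular* if no objection is optimal at $h_i'$. At a regular step (7) holds, so $t_i>0$ and $s_0^i>0$. Lemma 3.2.1 gives

$$\operatorname{dist}(s^i,\mathcal W)\le\rho_i,\qquad\operatorname{dist}(t_i,W_0)\le\rho_i.\tag{8}$$

A point of $W_0$ nearest to a positive number is never $0$. Finally, $J(h_i)=4(1-\alpha_i)+\alpha_i\kappa J(h_i')$, so at a regular step

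$$|J(h_i)-\kappa^2E(s^i)-\kappa^4\gamma_i|\le\rho_i.\tag{9}$$

The next result says that the main line follows a true run, with an error controlled by the penalties alone.

**PROPOSITION 3.2.1.** (i) *If step $0$ is regular and $\rho_0\le1/4$, there is a configuration $\sigma$ with empty stacks such that $\|s^0-\sigma\|\le\rho_0$.*

(ii) *Suppose that step $i$ is regular and that $\sigma$ is a configuration with $e=\|s^i-\sigma\|\le1/4$. Then $\tau_i$ can be executed at $\sigma$. If step $i+1$ exists and is regular, the new gauge can be chosen so that the resulting configuration $\sigma'$ satisfies*

$$\|s^{i+1}-\sigma'\|\le N^4\max\{e,\rho_i,\rho_{i+1}\}.$$

*Proof.* A code within $3/4$ of a digit $a$ has first digit $a$, because $3/4+3\kappa<1$. Together with (7), this proves the first assertion of (ii). It also proves (i), if we take for $\sigma$ a coordinatewise nearest point of $\mathcal W$ to $s^0$.

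*Choice of the gauge.* Let $n$ be the gauge of $\sigma$. By (8) there is an integer $p\ge0$ with $|t_i-\kappa^p|\le\rho_i$. Put $n'=\max\{p,n+\ell\}$. If $p<n+\ell$, then (7) gives

$$\kappa^p<2\kappa^\ell(\kappa^n+e)+\rho_i\le\tfrac12\kappa^p+2e+\rho_i,$$

so $\kappa^p\le4e+2\rho_i$. In both cases $|t_i-\kappa^{n'}|\le4e+3\rho_i$. Put $\sigma'=\Phi_{\tau_i}(\sigma,\kappa^{n'})$ and $\Delta=N(e+\rho_i)$. By (6),

$$\|\Phi_{\tau_i}(s^i,t_i)-\sigma'\|\le\Delta.$$

*Correction of the error.* Choose $\hat s\in\mathcal W$ with $\|s^{i+1}-\hat s\|\le\rho_{i+1}$, and put $\chi=\|\hat s-\sigma'\|$. From (7) at steps $i$ and $i+1$,

$$|\gamma_i|\le\kappa^4(\kappa^{n'}+\Delta),\qquad|\gamma_{i+1}|\le\kappa^4s_0^{i+1}\le\kappa^4(\kappa^{n'}+\chi+\rho_{i+1}).$$

By definition, $J(h_{i+1})=\kappa^2E(\Phi_{\tau_i}(s^i,t_i))+\gamma_i$. Comparing this with (9) at step $i+1$, we obtain

$$|E(\hat s)-E(\sigma')|\le\rho_{i+1}+\Delta+N^2\big(|\gamma_i|+|\gamma_{i+1}|+\rho_{i+1}\big).$$

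Lemma 3.1.1(i) then yields

$$\chi\le8\kappa\cdot\kappa^{n'}+4\kappa\chi+5N\Delta+5N^3\rho_{i+1}.$$

If $\chi>0$, Lemma 3.1.1(ii) gives $\kappa^{n'}\le2\chi$, so the first two terms on the right add up to at most $20\kappa\chi$. In all cases, therefore, $\chi\le6N\Delta+6N^3\rho_{i+1}$. It follows that

$$\|s^{i+1}-\sigma'\|\le6N^2(e+\rho_i)+7N^3\rho_{i+1}\le N^4\max\{e,\rho_i,\rho_{i+1}\}.\qquad∎$$

### 3.3. Properties of the Upper Level Problem

**PROPOSITION 3.3.1.** *For every complete run there is an $x\in K$ such that, for all $y\in M_2(x)$, no penalty is incurred and $f_1(x,y)$ is the output of the run. The state $q_*$ is reached with weight $\kappa^{4T}$ if the run accepts after $T$ steps, and is not reached if the run is infinite.*

*Proof.* Let the run have instructions $\tau_i$ and configurations $\sigma^i$ with gauges $n_i$. Form $h_i$ and $h_i'$ from these instructions. The leader plays as follows.

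- At $h_i$ she names $\tau_i$.
- After $h_i'$ she spells the following words, each followed by the digit $1$: the word $0^{n_i}$ at $S_0$, the stacks of $\sigma^i$ at $S_1,S_2,S_3$, and the word $0^{n_{i+1}}$ at $S_4$.
- If the run accepts after $T$ steps, she mixes at $L$ so that the expected cost is $\kappa E(\sigma^T)\in[0,1]$, and she mixes uniformly at $B$.

Apart from the absorbing state, no other history can occur, whatever the follower does.

At the word states, agreement is the only optimal action, because codes are less than $4$. There $J$ is the code of the remaining word, with a minus sign at $S_4$. Now assign the values $\kappa^2E(\sigma^i)$ to $h_i$ and $\kappa E(\sigma^i)$ to $h_i'$. Then every $\gamma_i$ is zero, (7) holds, and (2) is satisfied. By uniqueness, these are the values of $J$. So agreeing and proceeding are the only optimal actions at the histories that can occur, and the assertions follow. ∎

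A reaction is called *severe* if it objects at every history of positive weight at which an objection is optimal. Severe reactions exist for every $x$.

**PROPOSITION 3.3.2.** *Let $x\in K$ and let $y$ be a severe reaction. Then the instructions of the main line are those of a complete run, and $f_1(x,y)$ is at least its output. If the run is accepting, some improvable history has positive weight. If it is infinite, the expected penalty and bonus are both zero.*

*Proof.* Since $g_1(x,y)\le0$, the expected discounted penalty $\Pi$ is at most the expected discounted bonus.

*First case.* The main line reaches $q_*$ at $h_T$, and $\omega(h_T)>0$. A bonus can be paid only at $h_TB$, so

$$\Pi\le\kappa^8\omega(h_T).\tag{10}$$

An objection at some $h_i'$ or at $h_TB$ would give $\Pi\ge\kappa\,\omega(h_T)$. Since $y$ is severe, steps $0,\dots,T-1$ are therefore regular and $h_TB$ is improvable.

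For $i<T$ we have

$$\omega(h_T)\le\kappa^{4(T-i)}\omega(h_i),\qquad\omega(h_T)\le\kappa^{4(T-i)-1}\omega(h_i'),\qquad\omega(h_i'S_j)\ge\kappa^6\omega(h_i').$$

Each of the numbers $7(1-\alpha_i)\omega(h_i)$ and $\omega(h_i'S_j)D(h_i'S_j)$ is at most $\Pi$. So (10) gives

$$\rho_i\le\kappa^{4(T-i)+1}.$$

By induction, Proposition 3.2.1 provides successive configurations $\sigma^0,\dots,\sigma^{T-1}$ with

$$\|s^i-\sigma^i\|\le\kappa^{4(T-i)-3}\le\kappa\le\tfrac14.$$

It also shows that $\tau_{T-1}$ can be executed at $\sigma^{T-1}$. This is an accepting run.

Let $F_i$ be the leader's continuation cost at $h_i$. Then $F_T=0$ and

$$F_i=(1-\alpha_i)+\alpha_i\kappa^4\big(o(\tau_i)+F_{i+1}\big).$$

The numbers defined by $O_T=0$ and $O_i=\kappa^4(o(\tau_i)+O_{i+1})$ are at most $1$. So backward induction gives $F_0\ge O_0$, and $O_0$ is the output.

*Second case.* Otherwise no bonus is paid, so $\Pi=0$. By induction along the main line, $\alpha_i=1$, step $i$ is regular, and $\omega(h_{i+1})=\kappa^{4(i+1)}>0$. Since we are not in the first case, the main line is infinite. All $\rho_i$ vanish, so Proposition 3.2.1 gives an infinite run with $\sigma^i=s^i$. Its output equals $f_1(x,y)$. ∎

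**COROLLARY 3.3.1.** *In $\Gamma(\mathcal M)$, the set $K$ is nonempty if and only if $\mathcal M$ has a complete run, and $v_1$ is the infimum of the outputs of the complete runs.*

*Proof.* Combine Propositions 3.3.1 and 3.3.2. ∎

*Remark 3.3.1.* Suppose that the expected penalty and bonus are zero under $(x,y)$, and that an objection is available at a history $h$ of positive weight. Let $y'$ agree with $y$, except that it objects at $h$. The bonus along any play is at most $\kappa^7$, so

$$g_1(x,y')\ge\omega(h)(1-\kappa^7)>0.$$

**PROPOSITION 3.3.3.** *If $\mathcal M$ has no infinite run, then $\Gamma(\mathcal M)$ satisfies $(L_2)$.*

*Proof.* Let $x\in K$ and $\nu\ge2$. Define $x_\nu$ by replacing, at every improvable history, the probability $\alpha$ of $a=1$ by $\alpha+(1-\alpha)/\nu$. Then $x_\nu\to x$. The change affects neither $J$, nor the optimal actions, nor the weights of histories. For every reaction $y$ we thus have

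$$g_1(x_\nu,y)\le g_1(x,y)\le0.$$

The first inequality is strict if some improvable history has positive weight.

Suppose that $u(x_\nu)=0$, and let $y$ be a reaction attaining this value. Then no improvable history has positive weight, and $g_1(x,y)=0$. Since $y$ uses optimal actions, a bonus can then be paid only at a history ending in $B$ at which objecting is also optimal. If such a history had positive weight and $y$ proceeded there, switching to the objection would give a reaction with $g_1>0$, contrary to $x\in K$. So the expected bonus under $(x,y)$ is zero, and hence so is the expected penalty.

By Remark 3.3.1 and $x\in K$, no objection is optimal at a history of positive weight. Thus $y$ is severe. Proposition 3.3.2 now gives either an infinite run or an improvable history of positive weight. Both are impossible, so $u(x_\nu)<0$. ∎

## 4. CHARACTERIZATION AND NONAPPROXIMABILITY RESULTS

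The rational discount factor $\beta\in(0,1)$ remains fixed. The integer $N$ does not depend on the machine, so we may design machines that write numbers in base $N^4$. As usual, stacks 1 and 2 can simulate the tape of a Turing machine. We need two procedures.

*The writing procedure.* The first instruction loads stack 3, and each later instruction of the procedure pops a letter from it. At each step the machine chooses an output in $\{0,\dots,N^4-1\}$ and pushes a block encoding it onto stack 1. It may leave the procedure after any step, and it cannot stay forever. On leaving, stack 1 describes the rational $r$ output so far. Every $r\in[0,1)$ with a finite expansion in base $N^4$ can be obtained, with arbitrarily many letters left on stack 3.

*The search procedure for a decidable tree $\mathcal T$.* The machine keeps a finite sequence of natural numbers, initially empty, and repeats the following stage.

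1. It loads stack 3.
2. It pops as many letters as it chooses, counts them, and appends the count to the sequence.
3. It decides whether the sequence belongs to $\mathcal T$. If not, it enters a loop that pops stack 3 until it can no longer move.

All outputs are zero. Each stage is finite, and any count can occur. So this procedure can run forever if and only if $\mathcal T$ has an infinite branch.

**THEOREM 4.1.** *Let $\xi$ be a real number.*

(i) *There is a game with discount factor $\beta$ satisfying $(L_2)$ and $v_1=\xi$ if and only if $\xi$ is upper semicomputable.*

(ii) *There is a game with discount factor $\beta$ and $v_1=\xi$ if and only if the cut of $\xi$ is $\Sigma^1_1$. The game can then be chosen with $d\ge0$.*

*Proof.* Necessity is given by Corollary 2.3.1(i) and Proposition 2.3.1(ii). Adding $(1-\beta)m$ to $c_1$ adds the integer $m$ to $v_1$. So for sufficiency we may assume that $\xi\in[0,1)$.

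(i) The machine first executes the writing procedure and obtains $r$. Then, with zero outputs, it simulates a Turing machine that halts exactly when $\xi<r$, and it moves to $q_*$ if this happens. Every instruction of this second phase also pops a letter from stack 3.

There is no infinite run, so $(L_2)$ holds by Proposition 3.3.3. The initial load can be arbitrarily long. Hence the outputs of the accepting runs are exactly the numbers in $(\xi,1)$ with a finite expansion in base $N^4$. Corollary 3.3.1 gives $v_1=\xi$.

(ii) Let $\mathcal T_r$ be the trees given by (R1) for the cut of $\xi$. The machine executes the writing procedure, obtains $r$, and then executes the search procedure for $\mathcal T_r$. It never accepts. The outputs of its infinite runs are exactly the numbers in $(\xi,1)$ with a finite expansion in base $N^4$, so $v_1=\xi$. The states $q_*,L,B$ cannot be reached, and after their deletion $d\ge0$. ∎

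**COROLLARY 4.1.** *There is a game with $K\ne\emptyset$ satisfying $(L_2)$, so that $v_1(\varepsilon)\to v_1$, which has the following property. For every computable sequence of positive rationals $\varepsilon_n$,*

$$v_1(\varepsilon_n)-v_1\ \ge\ \tilde v_1(\varepsilon_n)-v_1\ >\ \frac1n\qquad\text{for all large }n.$$

*Proof.* Chaitin's number $\Omega\in(0,1)$ is lower semicomputable, and the prefix-free complexity of its first $m$ binary digits is at least $m-O(1)$ [8]. Apply Theorem 4.1(i) to $\xi=1-\Omega$.

Put $\varepsilon_m'=\min\{\varepsilon_n:n\le2^{m+1}\}$, and consider the following algorithm. On input $m$, it enumerates rational lower bounds $a$ for $\tilde v_1(\varepsilon_m')$, as in Proposition 2.3.1(iii), and rationals $b>v_1$. It returns $b$ as soon as it finds a pair with $b<a+2^{-m}$. It halts because $v_1\le\tilde v_1(\varepsilon_m')$.

If $\tilde v_1(\varepsilon_m')-v_1\le2^{-m}$, then $0<b-v_1<2^{1-m}$. In that case $m$ and a bounded number of further bits determine the first $m$ digits of $\Omega$, whose complexity is then $O(\log m)$. This is possible for only finitely many $m$. So for large $m$ and $2^m\le n<2^{m+1}$,

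$$\tilde v_1(\varepsilon_n)-v_1\ge\tilde v_1(\varepsilon_m')-v_1>2^{-m}\ge1/n.\qquad∎$$

**COROLLARY 4.2.** *There is a game with $d\ge0$ and $K\ne\emptyset$ for which the cut of $v_1$ is not hyperarithmetical. In particular, $v_1$ cannot be obtained from a computable array of real numbers $a(n_1,\dots,n_k)$ by applying to the indices, one after another, any of the operations $\lim$, $\liminf$, $\limsup$, $\inf$, $\sup$.*

*Proof.* Let $U\subset\mathbb N$ be $\Sigma^1_1$-complete, and put $\xi=\sum_{m\notin U}4^{-m-1}$. Then $\xi<r$ if and only if

$$\tfrac13-\sum_{m\in F}4^{-m-1}<r\quad\text{for some finite }F\subset U.$$

By (R2) this condition is $\Sigma^1_1$, so Theorem 4.1(ii) applies. The digits of $\xi$ in base 4 are $0$ or $1$, so they can be computed from approximations of $\xi$. Thus $U$ is computable from the cut, which is therefore not hyperarithmetical. On the other hand, each of the listed operations turns an array with uniformly arithmetical cuts into another such array. ∎

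**THEOREM 4.2.** *Consider the games with discount factor $\beta$.*

(i) *The set of unconstrained games for which $(S)$ has a solution is $\Sigma^1_1$-complete.*

(ii) *The set of games with $K\neq\emptyset$ is $\Sigma^1_1$-complete.*

(iii) *The set of games satisfying $(L_2)$ and the set of games with $\lim_{\varepsilon\to0^+}v_1(\varepsilon)=v_1$ are both $\Pi^1_1$-complete.*

*Proof. Upper bounds.* By Proposition 2.3.1(i), comparisons of $u(x)$ and $w_1(x)$ with rationals are arithmetical in $x$. This gives the bound in (ii). It also gives the bound in (i), where $v_1$ is computable from the game.

Since $\{u<0\}$ is open, $(L_2)$ says that every $x$ with $u(x)=0$ is approximated by those terms of a fixed computable dense sequence at which $u<0$. This is a $\Pi^1_1$ condition.

By (1) and Proposition 2.3.1(iii), the cut of $\lim v_1(\varepsilon)$ is uniformly arithmetical. Convergence to $v_1$ means that $w_1(x)\ge\lim v_1(\varepsilon)$ for every $x\in K$, which is again a $\Pi^1_1$ condition.

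*Lower bounds.* Let $U$ be $\Sigma^1_1$-complete, with trees $\mathcal T_m$ as in (R1). We define a machine $\mathcal M_m$, computably in $m$. Its first instruction loads stack 3. Its second instruction selects one of two branches.

- In the first branch, it pops stack 3 until the stack is empty, and then accepts.
- In the second branch, it executes the search procedure for $\mathcal T_m$.

The instruction selecting the first branch has output $1$, and all other outputs are $0$. So there are arbitrarily long accepting runs, all with output $\kappa^8$. Infinite runs have output $0$, and they exist if and only if $m\in U$.

(i) Modify $\Gamma(\mathcal M_m)$ as follows. Let $c_1$ be the penalty, plus $1$ at the state $q_*$, and put $d\equiv-1$. The follower's problem is unchanged and $f_1\ge0$. By Proposition 3.3.1, an accepting run with $T$ steps gives $w_1=\kappa^{4T}$, so $v_1=0$. An infinite run gives $w_1=0$, and hence a solution.

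Conversely, let $w_1(x)=0$. Then no $y\in M_2(x)$ incurs a penalty or reaches $q_*$. So $x$ is feasible in $\Gamma(\mathcal M_m)$, and Proposition 3.3.2 gives an infinite run. Thus a solution exists if and only if $m\in U$.

(ii) Delete the first branch and apply Corollary 3.3.1.

(iii) Consider $\Gamma(\mathcal M_m)$, in which $K\neq\emptyset$. If $m\notin U$, then $(L_2)$ holds by Proposition 3.3.3, and $v_1(\varepsilon)\to v_1$.

If $m\in U$, then $v_1=0$. Let $x$ be feasible for the $\varepsilon$-regularized problem, so that $x\in K$, and let $y$ be a severe reaction. Suppose that the main line is infinite. For large $i$, changing $y$ to an objection at $h_i'$ raises $f_2$ by less than $\varepsilon$. By Proposition 3.3.2 and Remark 3.3.1 it also makes $g_1$ positive, which contradicts the feasibility of $x$. So the main line is accepting, and $f_1(x,y)\ge\kappa^8$.

Hence $v_1(\varepsilon)\ge\kappa^8$ for every $\varepsilon>0$. Convergence fails, and by Corollary 2.3.1(i) so does $(L_2)$. ∎

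*Remark 4.1.* When $d\ge0$, the constraint only says that certain forbidden events have probability zero under every optimal strategy of the follower. Corollary 4.2 therefore concerns an ordinary safety requirement.

*Remark 4.2.* Corollary 4.2 has no analogue for the optimistic value

$$\min\{f_1(x,y):\ y\in M_2(x),\ g_1(x,y)\le0\}.$$

This value exceeds $r$ if and only if $\min_{x,y}\max\{f_2-v_2,\ g_1,\ f_1-r\}>0$. So it is lower semicomputable whenever it is finite.

*Remark 4.3.* The construction uses the information structure of Definition 2.1.1 at the test states, where the leader cannot tell whether the follower has objected. We make no claim about the subclass of games in which the state reveals the follower's last action, or about models in which the leader has an additional public lottery at every stage.
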